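# An Efficient Additive Approximation Scheme for Counterfactual Explanations of Binary Programs with Few Linking Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual explanation (CE) changes the data of an optimization problem so that an optimal solution has a requested property. Finding one is $\Sigma_2^p$-hard already for the knapsack problem. We show that a small additive tolerance removes this hardness for binary programs made of blocks of bounded size and a fixed number $m$ of linking constraints. The objective, the linking matrix and the right-hand side may all be mutable, with entrywise ranges and costs. In time $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(|I|)$, we find a change that costs no more than an optimal CE and is a CE up to $\varepsilon$ times the largest coefficient of each row. This error does not grow with the number of variables. Under the Exponential Time Hypothesis, the dependence on $\varepsilon$ is optimal up to the degree of the polynomial in the exponent. If the request fixes a constant number of variables and the data carry random noise of constant relative size, the exact budgeted problem can be solved in polynomial time with probability arbitrarily close to one.

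**Keywords**: counterfactual explanations, integer optimization, bilevel optimization, approximation schemes

## 1 Introduction

When an integer program selects projects or assigns patients to operating rooms, someone who is left out may ask what would have had to be different. A counterfactual explanation (CE) answers with a cheapest change of the data under which a favored solution becomes optimal. The most informative changes often concern the constraints, such as a shorter procedure or a larger budget.

CEs with a mutable objective were studied in [16, 17], and CEs for linear programs in [18]. Engelhardt, Kurtz, Birbil and Ralphs [8] treat integer programs with mutable constraints. They prove $\Sigma_2^p$-completeness, rule out constant-factor approximation, and give exact algorithms for one mutable constraint, which solve knapsack instances with up to 40 items. They set aside several mutable constraints as computationally intractable. They also ask which structures lower the complexity, and whether fast methods can come close to the optimum. Subsequent work gives decision-tree surrogates [10] and further hardness. In particular, the existence question is $\Sigma_2^p$-complete for a knapsack problem with interval profits and one requested item [12].

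Two lines of work on approximation are closest to ours. Brinkop et al. [4] solve single-level integer programs with few linking constraints up to a violation of $\varepsilon$ times the largest coefficient. We adopt their error measure. At the second level, Caprara et al. [5] and Chen, Wu and Zhang [6] approximate knapsack interdiction. The scheme in [6] covers one follower constraint, and the degree of its running time grows with $1/\varepsilon$. For $m$ constraints, their factor is $m+\varepsilon$. These errors are relative to the value of the entire solution. That scale is too coarse for explanations, since in a large knapsack almost any item belongs to some solution within one percent of the optimum.

We work at the scale of a single coefficient. Our results concern binary programs with $m$ linking constraints and blocks of at most $s$ variables, under the assumptions of Section 2.

- **An efficient scheme (Theorem 4).** Even if all entries of $(c,A,b)$ are mutable, an $\varepsilon$-CE that costs no more than an optimal weak CE can be computed in time $2^{(2sm/\varepsilon)^{O(m^2)}}|I|^{O(m^2+ms)}$. To our knowledge, no approximation scheme was known for CEs with mutable constraint coefficients, even for $m=s=1$.
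- **Exact explanations (Corollary 1 and Theorem 5).** Suppose the request fixes a constant number of variables. An explicit small shift, which may leave the allowed ranges, turns the output into an exact strong CE. On randomly perturbed data, we decide exactly whether a weak CE exists within the ranges and a given budget. This algorithm never errs, and it abstains with any prescribed small probability.
- **Lower bounds (Theorem 1).** Time $2^{o(\varepsilon^{-m/2})}\mathrm{poly}(|I|)$ is impossible under the Exponential Time Hypothesis (ETH). If $m$ or $s$ is unbounded, the task is NP-hard for a constant $\varepsilon$.

The main tool is Theorem 2. It certifies that a Minkowski sum of $n$ finite sets misses a point, by a short summary that can be assembled one set at a time.

## 2 Definitions

Following [8], the *present problem* is
$$\min\{\hat c^\top x:\ \hat Ax\ge \hat b,\ x\in\mathcal X\},$$
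with integer data and $m\ge1$ rows. We are given a *favored solution space* $\mathcal D$, a *mutable parameter space* $\mathcal H$ of triples $(c,A,b)$, and a cost $\delta$ on $\mathcal H$. The input length is $|I|$. We speak of an *$(m,s)$-instance* if the following hold.

1. $\mathcal X\subseteq\{0,1\}^n$ is a product of listed sets $\mathcal X_i$, each on at most $s$ variables.
2. Each entry of $(c,A,b)$ ranges independently over a finite integer interval or a list. The cost $\delta$ is a sum of nonnegative functions of single entries. Each can be evaluated, and minimized over an interval, in polynomial time.
3. $\mathcal D$ is given by restrictions $x_i\in\mathcal D_i\subseteq\mathcal X_i$ on the blocks and at most $m$ inequalities $Ex\ge e$ with integer data in unary.

All other numbers are encoded in binary. The class includes multidimensional knapsack and cover problems, and generalized assignment with a fixed number of machines. It allows weighted $\ell_1$ and $\ell_0$ costs and all three favored spaces in the knapsack study of [8].

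**Definition 1** ([8]). A triple $(c,A,b)$ is a *weak CE* if some optimal solution of $\min\{c^\top x:Ax\ge b,\ x\in\mathcal X\}$ lies in $\mathcal D$. It is a *strong CE* if, in addition, all optimal solutions do. We write $\mathrm{OPT}$ for the least cost of a weak CE in $\mathcal H$, with $\mathrm{OPT}=\infty$ if there is none.

We regard the objective as row $0$. Let $\Delta_0,\dots,\Delta_m$ be positive integers such that, throughout $\mathcal H$, the coefficients of row $j$ have absolute value at most $\Delta_j$, and $|b_j|\le n\Delta_j$. For $\varepsilon\in(0,1)$, put $\tau_j=\lfloor\varepsilon\Delta_j\rfloor$ and $\tau=(\tau_1,\dots,\tau_m)$.

**Definition 2.** A triple $(c,A,b)$ is an *$\varepsilon$-CE* if some $x\in\mathcal D$ satisfies $Ax\ge b-\tau$ and
$$c^\top x\le c^\top y+\tau_0\qquad\text{for all }y\in\mathcal X\text{ with }Ay\ge b+\tau .$$
The *$\varepsilon$-CE problem* is to return an $\varepsilon$-CE in $\mathcal H$ of cost at most $\mathrm{OPT}$, or to report correctly that $\mathrm{OPT}=\infty$.

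Rows with $\Delta_j<1/\varepsilon$ are treated exactly. If this holds for all rows, the task is to compute an optimal weak CE.

## 3 Complexity

We first determine which running times are out of reach. The reduction adapts the use of Sidon sets in [5] to several rows.

**Theorem 1.** *Fix $m\ge1$. The $\varepsilon$-CE problem cannot be solved in time $\mathrm{poly}(|I|,1/\varepsilon)$ unless $\mathrm P=\mathrm{NP}$, nor in time $2^{o(\varepsilon^{-m/2})}\mathrm{poly}(|I|)$ unless ETH fails. This holds for cover problems with $s=1$, one requested item, one mutable row and the $\ell_1$ cost.*

*Proof.* Take a graph on the vertices $1,\dots,N$ and an odd prime $P\in(N,2N]$. The numbers $2Pu+(u^2\bmod P)$, for $1\le u\le N$, lie in $[1,2P^2)$ and have distinct pairwise sums [9]. Let $S_u\in\mathbb Z^m_+$ list the digits of the $u$-th number in base $q=\lceil(2P^2)^{1/m}\rceil$. Put $W=10q$ and $\hat b=5W\mathbf 1$.

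Create an item with column $W\mathbf 1+S_u$ for each vertex $u$, and one with column $3W\mathbf 1-S_u-S_v$ for each edge $uv$. Their objective coefficients are their column sums. The requested item has column $\hat b$ and objective coefficient $5mW+1$. The only permitted changes lower the first entry of a vertex column by one.

A matrix $A$ gives a weak CE exactly when no feasible $y$ has value at most $5mW$. Such a $y$ omits the requested item and satisfies
$$\mathbf 1^\top\hat Ay\le\mathbf 1^\top\hat b,\qquad \hat b\le Ay\le\hat Ay.$$
Hence $Ay=\hat Ay=\hat b$, and $y$ contains no lowered item. It contains at most five items, say $i$ edges and $j$ vertices. Their digit terms total less than $W$ in absolute value, so $3i+j=5$. The case $i=0$ is impossible because the $S_u$ are nonnegative and nonzero. By distinctness of sums, $y$ consists of an edge and its two ends. Conversely, every edge with neither end lowered gives such a $y$.

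Thus $\mathrm{OPT}$ is the vertex cover number. All tolerances vanish for $1/\varepsilon=5mW+2=O(N^{2/m})$. Vertex cover is NP-hard and has no $2^{o(N)}$ algorithm under ETH [13]. ∎

**Remark 1.** Both structural bounds are needed. If $s$ is unbounded, take $m=1$ and replace each item by a block of variables that must be equal and have $0/1$ coefficients. This gives NP-hardness for $\varepsilon=1/2$. If $m$ is unbounded, use base $q=2$, add the immutable rows $-\hat Ay\ge-\hat b$, and let the objective count only the requested item. This gives NP-hardness for $\varepsilon=1/101$.

## 4 Algorithms

Fix the parameters and a favored solution $x$. The changes in the $m+1$ row values that can be obtained by modifying block $i$ of $x$ form a finite set $V_i\ni0$. Optimality of $x$ says that $\sum_iV_i$ misses a translated orthant. We must therefore choose the sets $V_i$ cheaply so that their sum avoids a target.

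**Example 1.** Let $n$ be even. Take $n/2$ sets $\{0,1-\beta\}$, another $n/2$ sets $\{0,-1\}$, and the target $1/2$. For $\beta=1/n$, the sum contains the target. For $\beta=1/(2n)$, it misses the target by $1/4$, although the target lies deep inside its convex hull. So we can neither round the data to a precision independent of $n$ nor rely on the linear relaxation.

### 4.1 Summaries of Minkowski Sums

In this subsection, $n$ is the number of sets. Norms and distances are $\ell_\infty$ unless marked otherwise, $\mathbb B$ is the unit cube $\{z:\|z\|\le1\}$, and $h_Z(q)=\max_{z\in Z}q^\top z$. We use four classical facts in $\mathbb R^D$.

- *Shapley–Folkman* [22]. Every point of $\sum_i\operatorname{conv}Y_i$ is a sum of points $y_i\in\operatorname{conv}Y_i$ with $y_i\in Y_i$ for all but at most $D$ indices.
- *Steinitz* [11]. Vectors of norm at most $1$ with sum $0$ can be ordered so that all partial sums have norm at most $D$.
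- *Centroids* [20]. A convex body $C$ with centroid $z^\circ$ satisfies $z^\circ-C\subseteq D(C-z^\circ)$.
- *Dirichlet.* For every $z$ and integer $P\ge1$, some multiple $jz$ with $1\le j\le P^D$ is within $1/P$ of $\mathbb Z^D$.

Fix a dimension $d$ and $\varepsilon\in(0,1)$, and set
$$\eta=1/\lceil23d/\varepsilon\rceil,\quad r=8d^2/\eta,\quad M=4dr/\eta,\quad L=r(3d+1+rM),\quad \gamma=\eta/L,$$
$$T=(2/\gamma)^d,\quad K=(42r/\eta)^d,\quad H=(r+1)K(L+32r),\quad R=TH+1,$$
$$\rho=r(R+1),\qquad\zeta=\eta^{2d+1}/(5\rho).$$
These numbers and their reciprocals are at most $(2d/\varepsilon)^{O(d)}$. We write $\Phi$ for any quantity bounded by $(2d/\varepsilon)^{O(d^2)}$.

Partition $[-1,1]^d$ into $T$ cubes of side $\gamma$, called *cells*. Given a set $\mathcal A$ of cells, call a nonzero vector *common* if its cell is in $\mathcal A$, and *rare* otherwise. Rare vectors will be recorded explicitly. Common vectors will be convexified, after we attach labels that retain their arithmetic. The first lemma constructs labels whose dimension does not depend on $\varepsilon$. It starts from an approximate version of a maximal dissociated set [23].

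**Lemma 1.** *Given $\mathcal A$, one can compute the following in time $2^\Phi$:*

- *a matrix $U=(u_1,\dots,u_{r'})$ of centers of cells in $\mathcal A$, with $r'\le r$;*
- *a lattice $\Lambda$ with $\mathbb Z^{d'}\subseteq\Lambda\subseteq\mathbb Q^{d'}$, where $d'<2d$, and with a common denominator at most $(rM)^r$;*
- *labels $g(v)\in\Lambda\cap r\mathbb B$ for the common vectors, depending only on their cells.*

*They have this property. If weights $f_v\ge0$ satisfy $\sum f_v\le3d$ and $\sum f_vg(v)\in\Lambda+4\eta\mathbb B$, then some $\kappa\in\mathbb Z^{r'}$ has $\|\kappa\|_1\le L$ and $\|\sum f_vv-U\kappa\|\le15d\eta$.*

*Proof.* Choose a maximal sequence $u_1,\dots,u_{r'}$ of centers of cells in $\mathcal A$ whose subset sums are pairwise more than $\eta$ apart. If $r'\ge1$, counting cubes of side $\eta$ gives $2^{r'}\le(2r'/\eta)^d$. Hence $r'\le2d\sqrt{2r'/\eta}$, that is, $r'\le r$. By maximality, every common $v$ has a vector $\kappa(v)\in\{-1,0,1\}^{r'}$, depending only on its cell, with $\|v-U\kappa(v)\|\le\gamma+\eta\le2\eta$.

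Call $\kappa\in\mathbb Z^{r'}$ a *relation* if $\|\kappa\|\le M$ and $\|U\kappa\|\le\eta/r$. Let $S$ be the span of the relations. Any $2d$ coordinates support a nonzero relation. Indeed, $U$ maps the $(M+1)^{2d}$ vectors with entries $0,\dots,M$ on these coordinates into $2dM\mathbb B$, which is covered by $M^{2d}$ cubes of side $\eta/r$. Therefore $d'=\dim(\mathbb R^{r'}/S)<2d$.

Choose unit vectors $\mathbf e_j$, $j\in J$, whose images form a basis of $\mathbb R^{r'}/S$ of largest volume. Let $\pi$ be the projection onto $\mathbb R^J$ along $S$. By Cramer's rule, all vectors $\pi(\mathbf e_j)$ have norm at most $1$ and a common denominator at most $(rM)^r$. Put $\Lambda=\pi(\mathbb Z^{r'})$ and $g(v)=\pi(\kappa(v))$.

Given the weights, let $\kappa^*=\sum f_v\kappa(v)$. By assumption, $\kappa^*-\xi\in\mathbb Z^{r'}+S$ for some $\xi\in\mathbb R^J$ with $\|\xi\|\le4\eta$. Expand the component in $S$ in a basis of relations and round the coefficients down. This gives $\kappa^*=\kappa+\xi+\xi'$, where $\kappa$ is integral and $\xi'$ combines at most $r$ relations with coefficients in $[0,1)$. Thus $\|\kappa\|\le3d+1+rM$, and
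$$\Big\|\sum f_vv-U\kappa\Big\|\le6d\eta+\|U\xi\|+\|U\xi'\|\le6d\eta+8d\eta+\eta\le15d\eta.\qquad∎$$

Now let $V=(V_1,\dots,V_n)$ be finite subsets of $[-1,1]^d$ that contain $0$. A *choice* is a tuple $y\in\prod V_i$. A *mixed choice* $\mu$ consists of a probability distribution $\mu_i$ on each $V_i$, and $\bar\mu$ denotes the sum of their means. Let $\mathcal A(V)$ be the set of cells $C$ for which some mixed choice satisfies
$$\|\bar\mu\|\le2\qquad\text{and}\qquad\sum_i\mu_i(C\setminus\{0\})\ge H.$$

The next lemma shows that the correction $U\kappa$ can be carried out, even from a choice that has exhausted some cells. The combination of the Steinitz lemma with the pigeonhole principle follows [7].

**Lemma 2.** *Let $\mathcal A=\mathcal A(V)$. For every choice $y$ with $\|\sum y_i\|\le r$ and every $\kappa\in\mathbb Z^{r'}$ with $\|\kappa\|_1\le L$, some choice has its sum within $2\eta$ of $\sum y_i+U\kappa$.*

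*Proof.* Let $C_j$ be the cell of $u_j$ with $0$ removed, and let $P_j=\{i:V_i\cap C_j\ne\emptyset\}$. Then $|P_j|\ge H$. Extend each $v\in V_i$ to a vector $\psi_i(v)$ by two *counters* for each $j$: the indicator of $v\in C_j$, and the indicator of "$v=0$ and $i\in P_j$". The extended dimension is at most $3r$.

Average the zero choice with $r'$ mixed choices that witness the membership of these cells in $\mathcal A(V)$. The result has $\|\bar\mu\|\le2$, and every expected counter total is at least $H/(r+1)$. By Shapley–Folkman, there is a choice $y^\circ$ with $\|\sum y^\circ_i\|\le2+6r$ and all counter totals at least $H/(r+1)-6r$.

Let $w_i=\psi_i(y_i^\circ)-\psi_i(y_i)$ and $w=\sum w_i$. The first $d$ coordinates of $w$ have norm at most $8r$. Order the indices by the Steinitz lemma, applied to the vectors $w_i-w/n$ of norm at most $4$. For $a=0,\dots,K$, the sum of the first $\lfloor an/K\rfloor$ vectors $w_i$ is within $12r+2\le13r$ of $(a/K)w$. Its first $d$ coordinates thus lie in $21r\mathbb B$, which is covered by $K$ cubes of side $\eta$. Two values $a<a'$ share a cube.

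Replace $y_i$ by $y_i^\circ$ between these two positions. The sum of the choice moves by at most $\eta$. With $\theta=(a'-a)/K\ge1/K$, each new counter total is within $26r$ of $(1-\theta)$ times its value at $y$ plus $\theta$ times its value at $y^\circ$. It is therefore at least
$$\frac1K\Big(\frac H{r+1}-6r\Big)-26r\ge L.$$
If $\kappa_j>0$, change $\kappa_j$ zero entries to vectors in $C_j$. If $\kappa_j<0$, change $|\kappa_j|$ entries in $C_j$ to zero. All counters are at least $\|\kappa\|_1$, so distinct indices can be used throughout. The sum moves by $U\kappa$, up to an error of $L\gamma=\eta$. ∎

The third lemma describes a polytope inside a window by a number of directions that does not depend on the size of the polytope. It uses a basis of maximal determinant, as in barycentric spanners [2], and a grid adapted to the body, as in [1].

**Lemma 3.** *Let $G\ge\rho$ be an integer, $Z\subseteq G\mathbb B\subseteq\mathbb R^D$ a polytope containing $0$, and $\Omega\supseteq\rho\mathbb B$ a closed convex set. Put $\beta=\zeta/(2D(D+1))$. There are $z^\circ\in\Omega$ and a finite set $Q$ such that:*

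*(a) $h_Z(q)\le D+2$ for all $q\in Q$.*

*(b) Let $Z'$ be a polytope with $Z'\subseteq Z\subseteq Z'+\rho\mathbb B$, and let $z\in\Omega$ satisfy $q^\top z\le h_{Z'}(q)+\zeta$ for all $q\in Q$. Then $z_\theta=(1-\theta)z+\theta z^\circ$ is within $3\theta\rho$ of $Z'$ for every $\theta\in[5\zeta,1]$.*

*(c) $Q\subseteq\{\sum_l\alpha_lq_l:\alpha_l\in\beta\mathbb Z\cap[-2,2]\}$ for some $q_1,\dots,q_D\in(8D^2G)^{-1}\mathbb Z^D$ of norm at most $2(D+1)$.*

*Proof.* Let $z^\circ$ be the centroid of $C=(Z+\rho\mathbb B)\cap\Omega$. Let
$$w(q)=h_Z(q)+\rho\|q\|_1-q^\top z^\circ$$
be the support function of $Z+\rho\mathbb B-z^\circ$. It is sublinear and at most $4G\|q\|_1$. The centroid property gives $-Dw(q)\le q^\top(p-z^\circ)\le w(q)$ for $p\in C$. Since $\rho\mathbb B\subseteq C$, it follows that
$$\max\{|q^\top p|,\ \rho\|q\|_1,\ h_Z(q)\}\le(D+1)w(q)\qquad\text{for all }p\in C.\tag{1}$$

Choose a basis of largest absolute determinant in the compact set $\{w\le1\}$. Every $q$ has coefficients of absolute value at most $w(q)$ in this basis. Round the basis to the grid in (c), and call the result $q_1,\dots,q_D$. Each rounding error has $w$-value at most $1/(2D)$. The change-of-basis matrix therefore differs from the identity by at most $1/2$ in the $\ell_\infty$ operator norm. So every $q$ with $w(q)=1$ has coefficients in $[-2,2]$ in the new basis. Also $w(q_l)\le2$, and (1) gives the norm bound in (c).

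For each $q$ with $w(q)=1$, round these coefficients *up* to multiples of $\beta$, obtaining $q+o$. Sublinearity gives $w(o)\le2D\beta=\zeta/(D+1)$. Let $Q$ consist of all these vectors $q+o$. Then (c) holds, and (1) gives (a).

Suppose that (b) fails. Since $\operatorname{dist}(z_1,Z')\le2\rho$, continuity gives some $\theta\in[5\zeta,1]$ with $\operatorname{dist}(z_\theta,Z')=3\theta\rho$. Choose $q$ with $w(q)=1$ and
$$q^\top z_\theta=h_{Z'}(q)+3\theta\rho\|q\|_1.\tag{2}$$
By the hypothesis, (1) and the definition of $w$,
$$(q+o)^\top z\le h_{Z'}(q)+2\zeta,\qquad(q+o)^\top z^\circ\le h_{Z'}(q)+2\rho\|q\|_1-1+\zeta.$$
Moreover, $z_\theta\in(Z+3\rho\mathbb B)\cap\Omega\subseteq3C$, so $|o^\top z_\theta|\le3\zeta$. Together these give
$$q^\top z_\theta\le h_{Z'}(q)+2\theta\rho\|q\|_1-\theta+5\zeta,$$
which contradicts (2). ∎

We can now define the summary. A *guess* is a triple $(\mathcal A,\lambda,Q)$ of the following form.

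- $\mathcal A$ is a set of cells. It determines the labels of Lemma 1 and the dimension $D=d+d'\le3d$.
- $\lambda\in(d(n+1))^{-1}\mathbb Z^d$ satisfies $\|\lambda\|_1\le n$.
- $Q$ is any set of the form in Lemma 3(c), with $G=nr+\rho$.

We have $|Q|\le\Phi$, and all guesses can be listed in time $2^\Phi n^{O(d^2)}$.

Fix a guess. The *lift* of $v$ is $\hat v=(v,g(v))\in\mathbb R^D$ if $v$ is common, and $\hat v=0$ otherwise. Let $\tilde v$ be $v$ rounded down to the grid $(\eta/R)\mathbb Z^d$. Put $h_i(q)=\max_{v\in V_i}q^\top\hat v\ge0$. The *class* of $V_i$ is the vector $(\lfloor2Rh_i(q)/\zeta\rfloor)_{q\in Q}$. We call $V_i$ *light* if its class is zero, and *heavy* otherwise.

**Definition 3.** The *profile* of $V$ is the vector $(\sum_ih_i(q))_{q\in Q}$. Its *signature* consists of:

- (S1) the number $\sum_i\max_{v\in V_i}(\lambda^\top v+\mathbf 1[v\text{ is rare}])$;
- (S2) the multiset of the pairs (class of $V_i$, $\{\tilde v:v\in V_i\text{ rare}\}$) over all heavy sets;
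- (S3) the set of pairs $(j,\tilde v_1+\dots+\tilde v_j)$, where $0\le j\le R$ and $v_1,\dots,v_j$ are rare vectors from light sets with distinct indices.

A signature is *small* if the entries of its classes add up to at most $2R(D+2)|Q|/\zeta$.

**Theorem 2.** *Let $\|t\|\le1$ and $\operatorname{dist}(t,\sum V_i)>\varepsilon$. There is a guess for which $V$ has a small signature and the following holds. Let $V'$ be any sequence of finite subsets of $[-1,1]^d$ containing $0$. If $V'$ has the signature of $V$, and its profile is entrywise at most $1+\zeta/(2D+4)$ times that of $V$, then $t\notin\sum V'_i$.*

*Proof.* **The guess.** Take $\mathcal A=\mathcal A(V)$. Let $\operatorname{rare}(\mu)\le n$ be the expected number of rare entries of a mixed choice $\mu$. Then
$$\operatorname{rare}(\mu)-n\|\bar\mu-t\|\le TH.$$
This is clear if $\|\bar\mu-t\|>1$, and otherwise it follows from the definition of $\mathcal A(V)$. By the minimax theorem, some $\lambda$ with $\|\lambda\|_1\le n$ satisfies $\operatorname{rare}(\mu)+\lambda^\top(\bar\mu-t)\le TH$ for all $\mu$. Round $\lambda$ toward zero to its grid. This changes the left side by at most $1$, so the number (S1) is at most $R+\lambda^\top t$.

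Write points of $\mathbb R^D$ as $(z^{(1)},z^{(2)})\in\mathbb R^d\times\mathbb R^{d'}$. Take $z^\circ$ and $Q$ from Lemma 3 for
$$Z=\sum_i\operatorname{conv}\{\hat v:v\in V_i\},\qquad\Omega=\{z:\|z^{(1)}\|\le\rho\}.$$
The profile of $V$ is $(h_Z(q))_{q\in Q}$. By Lemma 3(a), the signature is small.

**Transferring the rare vectors.** Suppose that a choice $y'$ of $V'$ has sum $t$. Let $P'$ be the set of its rare positions. By (S1), $|P'|\le R$. Use (S2) for the heavy positions and (S3) for the light ones. This gives an index set $P$ with $|P|=|P'|$ and rare vectors $y_i\in V_i$, $i\in P$, such that the multisets of classes agree and the sums of the rounded vectors agree. In particular,
$$\Big\|\sum_{i\in P}y_i-\sum_{i\in P'}y'_i\Big\|\le\eta.\tag{3}$$

**Transferring the common vectors.** Let $Z'$ be the sum defining $Z$ with the indices in $P$ omitted. Each summand contains $0$ and lies in $r\mathbb B$, so $Z'\subseteq Z\subseteq Z'+\rho\mathbb B$. The point $z=\sum\hat y'_i$ has $\|z^{(1)}\|\le R+1\le\rho$ and $z^{(2)}\in\Lambda$. Let $h_i'$ be the analogue of $h_i$ for $V'$. For $q\in Q$,
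$$q^\top z\le\sum_ih'_i(q)-\sum_{i\in P'}h'_i(q)\le\Big(h_Z(q)+\frac\zeta2\Big)-\Big(\sum_{i\in P}h_i(q)-\frac\zeta2\Big)=h_{Z'}(q)+\zeta.$$
Here the first bracket uses the profile bound and Lemma 3(a), and the second uses the equality of classes. Thus Lemma 3(b) applies.

By Dirichlet's theorem, there is $\theta=5\zeta j$ with $1\le j\le\eta^{-2d}$ such that $\theta(z^\circ-z)^{(2)}$ is within $\eta$ of $\mathbb Z^{d'}\subseteq\Lambda$. The choice of $\zeta$ gives $\theta\rho\le\eta$. Hence some $z_*\in Z'$ is within $3\eta$ of $z_\theta$, and
$$\|z_*^{(1)}-z^{(1)}\|\le5\eta,\qquad z_*^{(2)}\in\Lambda+4\eta\mathbb B.\tag{4}$$

**Rounding.** Apply Shapley–Folkman to $z_*$. For all but at most $D$ indices $i\notin P$, the summand is the lift of a zero or common vector $y_i\in V_i$. Set $y_i=0$ at the exceptional indices. Their summands add up to $\sum f_v\hat v$, where the $v$ are common, $f_v\ge0$ and $\sum f_v\le3d$. We now have a choice $y$ of $V$, and (3) and (4) give
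$$\Big\|\sum y_i+\sum f_vv-t\Big\|\le6\eta,\qquad\sum f_vg(v)\in\Lambda+4\eta\mathbb B.$$
In particular, $\|\sum y_i\|\le3d+2\le r$. Lemma 1 replaces $\sum f_vv$ by $U\kappa$, and Lemma 2 realizes this correction. The result is a choice of $V$ whose sum is within $6\eta+15d\eta+2\eta\le\varepsilon$ of $t$, a contradiction. ∎

### 4.2 Selecting the Sets

Suppose that each index $i\in\{1,\dots,n\}$ has a finite *menu*. An entry consists of a set $V_i\subseteq[-1,1]^d\cap N^{-1}\mathbb Z^d$ containing $0$, a *tag* in $\mathbb Z^{2d}$, and a cost. A *selection* takes one entry from each menu so that the tags have a prescribed sum. Let $t\in N^{-1}\mathbb Z^d$ with $t\le\mathbf 1$. Call a selection *safe* if no $z\in\sum V_i$ satisfies $z\ge t$, and *$\varepsilon$-safe* if none satisfies $z\ge t-\varepsilon\mathbf 1$.

**Theorem 3.** *Let $P\ge2$ bound $n$, $N$, $\|t\|$ and the norms of the tags. In time $2^\Phi P^{O(d^2)}$ times a polynomial in the size of the menus, one can return a safe selection that costs no more than any $\varepsilon$-safe selection, or report correctly that no $\varepsilon$-safe selection exists.*

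*Proof.* Let $t^+=\max(t,0)$. For each coordinate $j$, append $N(t_j^+-t_j)$ copies of $\{0,\mathbf e_j/N\}$ and $nN$ copies of $\{0,-\mathbf e_j/N\}$, as one-entry menus with zero tag and cost. If the enlarged sum misses $t^+$, the selection is safe. If the selection is $\varepsilon$-safe, the enlarged sum has distance more than $\varepsilon$ from $t^+$. There are now $dP^{O(1)}$ menus.

For every guess, we run a dynamic program on a balanced binary tree with $\ell=O(\log(dP))$ levels whose leaves are the menus. Rounding on such a tree follows Lampis [19]. The tag sum, signature and profile of a concatenation are determined by those of its two parts. For (S3), add the pairs and discard those with $j>R$.

At a leaf, the candidates are the menu entries. At an inner node, they are the pairs of partial selections stored at the children. Discard candidates whose signature is not small. Put $\omega=\zeta/((4D+8)\ell)$. Group the remaining candidates by tag sum, signature, and the values $\lfloor\log_{1+\omega}(\cdot)\rfloor$ of the profile entries, with zero as a separate value. Store a cheapest candidate from each group. At the root, test every stored selection for safety by computing its Minkowski sum, which has $P^{O(d)}$ points once the appended sets are removed. Return a cheapest safe selection over all guesses.

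Consider an $\varepsilon$-safe selection and its guess from Theorem 2. All its parts have small signatures. By induction, each node of height $a\ge0$ stores a partial selection that has the same tag sum and signature as the corresponding part, no larger cost, and a profile at most $(1+\omega)^{a+1}$ times as large. Since $(1+\omega)^\ell\le1+\zeta/(2D+4)$, Theorem 2 shows that the one stored at the root is safe.

It remains to count the groups. There are $P^{O(d)}$ tag sums. A small signature involves at most $\Phi$ heavy sets, so there are $2^\Phi P^{O(1)}$ small signatures. By the denominator bounds in Lemmas 1 and 3, every nonzero profile entry and its reciprocal are at most $2^\Phi P^{O(1)}$. Each entry therefore has at most $\Phi\ln^2P$ rounded values. Since $(\ln P)^j\le j!\,P$, the number of rounded profiles is at most $(\Phi\ln^2P)^{|Q|}\le2^\Phi P$. ∎

### 4.3 Weak Counterfactual Explanations

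We return to $(m,s)$-instances with $n$ variables. Let $F$ be the matrix with rows $F_0=-c^\top$ and $F_j=A_j$. Put $N=\lceil5n/\varepsilon\rceil$ and $\nu_j=\Delta_j/N$. For a coefficient or right-hand side $a$ in row $j$, write $[a]=\lfloor a/\nu_j\rfloor$. Every binary $y$ satisfies
$$\nu_j[F]_jy\le F_jy\le\nu_j([F]_jy+n).\tag{5}$$

**Algorithm 1.**

1. For each entry of $(F,b)$ and each value of $[\cdot]$, retain one cheapest admissible value.
2. For each block $i$, form a menu. It has an entry for each $x_i\in\mathcal D_i$ and each retained setting $F^i$ of the columns of that block. The entry has the set $\{[F^i](y_i-x_i)/(sN):y_i\in\mathcal X_i\}$, the tag $([F^i]x_i,E^ix_i)$ padded with zeros, and the cost of $F^i$.
3. Enumerate all retained $b$, all integer vectors $e'\ge e$ in the coordinatewise range of $Ex$, and all $\ell\in\mathbb Z^{m+1}$ with $\|\ell\|\le nN$ and $[b_j]\le\ell_j+n$ for $j\ge1$. Put
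$$t_0=\lceil(\tau_0+1)/\nu_0\rceil-n,\qquad t_j=[b_j]-\ell_j+\lceil\tau_j/\nu_j\rceil-n.$$
Apply Theorem 3 with $d=m+1$, target $t/(sN)$, accuracy $\varepsilon/(2s)$ and tag sum $(\ell,e')$.
4. Return a cheapest triple found, counting the cost of $b$. If there is none, report $\mathrm{OPT}=\infty$.

**Theorem 4.** *Algorithm 1 solves the $\varepsilon$-CE problem on $(m,s)$-instances deterministically in time*
$$2^{(2sm/\varepsilon)^{O(m^2)}}\,|I|^{O(m^2+ms)}.$$

*Proof.* We have $t\le N\mathbf 1$ and $\|t\|=O(nN)$, so Theorem 3 applies. The menus have $(2n/\varepsilon)^{O(ms)}$ entries, and there are $(|I|/\varepsilon)^{O(m)}$ calls. This gives the running time.

We show that every triple found is an $\varepsilon$-CE. Its selection specifies some $x\in\mathcal D$ with $[F]x=\ell$. For $j\ge1$, (5) gives
$$F_jx\ge\nu_j([b_j]-n)>b_j-(n+1)\nu_j\ge b_j-\varepsilon\Delta_j.$$
By integrality, $Ax\ge b-\tau$. Suppose that $y\in\mathcal X$ has $Ay\ge b+\tau$ and $F_0y\ge F_0x+\tau_0+1$. Then (5) and integrality give $[F](y-x)\ge t$, which contradicts safety.

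For the cost bound, let $(F^*,b^*)$ be an optimal weak CE with optimal solution $x^*\in\mathcal D$. Replace each entry by the retained value with the same rounding. This does not increase the cost. By (5), the resulting right-hand side is enumerated in Step 3 together with $\ell=[F^*]x^*$ and $e'=Ex^*$. It suffices to show that the corresponding selection is $\varepsilon/(2s)$-safe.

Otherwise, some $y\in\mathcal X$ satisfies $[F^*](y-x^*)\ge t-(\varepsilon N/2)\mathbf 1$. Using (5), $\tau_j+1>\varepsilon\Delta_j$ and $\varepsilon N/2>2n$, we get
$$F_0^*(y-x^*)\ge\nu_0(\varepsilon N/2-2n)>0$$
and, for $j\ge1$,
$$F^*_jy>b^*_j+\tau_j-\nu_j(n+1+\varepsilon N/2)\ge b^*_j+\tau_j-\varepsilon\Delta_j>b_j^*-1.$$
So $y$ is feasible and better than $x^*$, a contradiction. ∎

### 4.4 Exact and Strong Counterfactual Explanations

Now let $\mathcal D$ consist of the points of $\mathcal X$ in which the variables in $\mathcal I^+$ equal one and those in $\mathcal I^-$ equal zero. Put $k=|\mathcal I^+|+|\mathcal I^-|\ge1$. Let $\sigma\in\mathbb Z^n$ equal $-1$ on $\mathcal I^+$, $1$ on $\mathcal I^-$, and $0$ elsewhere. Then $\varphi(y)=\sigma^\top y+|\mathcal I^+|$ counts the violated fixations. We use $\varphi$ as an exact penalty. Define the *shift* $p$ as the translation
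$$c\mapsto c+\tau_0\sigma,\qquad A_j\mapsto A_j-2\tau_j\sigma^\top,\qquad b_j\mapsto b_j+(2|\mathcal I^+|-1)\tau_j.$$
Its $\ell_1$-norm is $k\tau_0$ in the objective and at most $4k\tau_j$ in row $j$.

**Lemma 4.** *Adding $p$ to an $\varepsilon$-CE gives a weak CE. Adding a further $\sigma$ to the objective gives a strong CE.*

*Proof.* The new constraints read $Ay\ge b+(2\varphi(y)-1)\tau$. Up to a constant, the new objective is $c^\top y+\tau_0\varphi(y)$. The point $x$ of Definition 2 is feasible and has value $c^\top x$. A feasible $y\notin\mathcal D$ satisfies $Ay\ge b+\tau$, so its value is at least $c^\top y+\tau_0\ge c^\top x$. The further $\sigma$ makes this comparison strict. ∎

**Corollary 1.** *If $\mathcal D$ is given by $k$ fixations and $\mathrm{OPT}<\infty$, an exact strong CE can be computed in the time of Theorem 4. It lies within $\ell_1$-distance $k(1+\varepsilon\Delta_0+4\varepsilon\sum_{j\ge1}\Delta_j)$ of a point of $\mathcal H$ of cost at most $\mathrm{OPT}$, but it need not lie in $\mathcal H$.*

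The shift does not depend on the explanation. This lets us stay inside the parameter space when the data are slightly random, in the spirit of smoothed analysis [3, 21].

Let $\alpha\in(0,1]$. Draw a triple $\omega$ whose entries in the $k$ requested columns and in the right-hand side are independent, and uniform on $\mathbb Z\cap[-\alpha\Delta_j,\alpha\Delta_j]$ in row $j$. All other entries are zero. Let $I(\omega)$ be the instance obtained by translating the present parameters, $\mathcal H$ and the cost function by $\omega$.

**Theorem 5.** *Fix an $(m,s)$-instance with $k$ fixations, a budget $B$ and $\chi\in(0,1)$. Given $I(\omega)$, $B$, $\alpha$, $\chi$ and the $\Delta_j$, a deterministic algorithm does one of the following:*

- *it returns an exact weak CE in $\mathcal H+\omega$ of cost at most $B$;*
- *it reports correctly that there is none;*
- *it abstains, which has probability at most $\chi$ over $\omega$.*

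*Its running time is $2^{(2smk/(\alpha\chi))^{O(m^2)}}|I|^{O(m^2+ms)}$.*

*Proof.* Use $\varepsilon=\alpha\chi/(3k(4m+1))$ and the coefficient bounds $3\Delta_j$. The entries of $p$ in row $j$ are at most $\Delta_j$ in absolute value, so these bounds are valid for both $I(\omega)$ and $I(\omega-p)$. Run Algorithm 1 on both instances. Let $u(\omega)$ and $u(\omega-p)$ be the costs returned, with $\infty$ if nothing is found.

By Lemma 4, adding $p$ to the second output gives a weak CE in $\mathcal H+\omega$ of the same cost. Hence
$$u(\omega)\le\mathrm{OPT}(I(\omega))\le u(\omega-p).$$
Return this CE if $u(\omega-p)\le B$. Report that there is none if $u(\omega)>B$. The remaining case has probability
$$\Pr[u(\omega)\le B]-\Pr[u(\omega-p)\le B],$$
which is at most the total variation distance between $\omega$ and $\omega-p$. The shift is supported on the random entries, and each random entry in row $j$ takes at least $\alpha\Delta_j$ values. The distance is therefore at most
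$$\frac{k\tau_0}{\alpha\Delta_0}+\sum_{j=1}^m\frac{4k\tau_j}{\alpha\Delta_j}\le\frac{3\varepsilon k(4m+1)}{\alpha}=\chi.\qquad∎$$

## 5 Conclusion

For binary programs with bounded blocks and a fixed number of linking constraints, the hardness of counterfactual explanations comes from the precision that is demanded. At any fixed fraction of a single coefficient, the problem is solvable in polynomial time, with all linking constraints and the objective mutable. For a constant number of fixations and noise of constant relative size, the exact budgeted problem is solvable in polynomial time on all but a prescribed fraction of the perturbations. Unless $\mathrm P=\mathrm{NP}$, the scheme extends neither to unbounded blocks nor to an unbounded number of rows.

The constants are large, and we make no claim about practical performance. Two questions remain open. The first is the correct power of $1/\varepsilon$ in the exponent, which lies between $m/2$ and $O(m^2)$ under ETH. The second is whether the directions in $Q$ can be generated on demand, which might combine our guarantee with the constraint generation methods of [8].

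## References

[1] P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM* 51, 2004.

[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.

[3] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

[4] H. Brinkop, H. Chen, L. Chen, K. Jansen, G. Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302.

[5] A. Caprara, M. Carvalho, A. Lodi, G. J. Woeginger. A study on the computational complexity of the bilevel knapsack problem. *SIAM J. Optim.* 24, 2014.

[6] L. Chen, X. Wu, G. Zhang. Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106.

[7] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16, 2019.

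[8] F. Engelhardt, J. Kurtz, Ş. İ. Birbil, T. Ralphs. Counterfactual explanations for integer optimization problems. arXiv:2510.17624.

[9] P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *J. London Math. Soc.* 16, 1941.

[10] M. Goerigk, J. Kurtz, S. Merten. Decision-tree surrogates for weak counterfactual explanations in integer optimization. arXiv:2610.05887.

[11] V. S. Grinberg, S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.* 14, 1980.

[12] C. Grüne, D. Henke, B. Johannes, E. Ley, M. Merkert, J. B. Orlin, L. Wulf. On the complexity of partial inverse problems. arXiv:2612.35701.

[13] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[16] A. Korikov, J. C. Beck. Objective-based counterfactual explanations for linear discrete optimization. *CPAIOR*, 2023.

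[17] A. Korikov, A. Shleyfman, J. C. Beck. Counterfactual explanations for optimization-based decisions in the context of the GDPR. *IJCAI*, 2021.

[18] J. Kurtz, Ş. İ. Birbil, D. den Hertog. Counterfactual explanations for linear optimization. arXiv:2405.15431.

[19] M. Lampis. Parameterized approximation schemes using graph widths. *ICALP*, 2014.

[20] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[21] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[22] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.

[23] T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
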